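\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A short proof of solvability for non-homogeneous stochastic
linear-quadratic problems with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the results of Chen and Luo on non-homogeneous
stochastic linear-quadratic (LQ) control with multi-dimensional state and regime
switching. The data are bounded and adapted to a Brownian motion independent of
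the switching chain, the state weights are nonnegative, and the control weight is
uniformly positive. We show that the Riccati system has a unique bounded
nonnegative solution, that the adjoint backward stochastic differential equation
(BSDE) has a unique bounded solution, both with BMO martingale parts, and that
these give the optimal feedback and the optimal value. The adjoint BSDE is
obtained as a block of a Riccati system in one more dimension, and the coupling
between regimes is handled by comparing costs. The proof uses only standard
stochastic calculus and linear equations. It does not need the smallness
condition that Chen and Luo impose on the control coefficient in the diffusion.
\end{abstract}

\textbf{Key words}: stochastic LQ control, regime switching, stochastic Riccati
equation, state augmentation.

\textbf{MSC-classification}: 93E20, 49N10, 60H30.

\section{Introduction}
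When the coefficients of an LQ problem are random, its Riccati equation is a
matrix-valued BSDE with quadratic growth in the martingale integrand. Bismut
\cite{Bismut} introduced this equation and treated special cases. Tang
\cite{Tang03} solved it for uniformly positive control weights by inverting the
flow of the stochastic Hamiltonian system, and gave a second proof in
\cite{Tang15} by dynamic programming and the Doob--Meyer decomposition. Sun, Xiong
and Yong \cite{SXY} extended the theory to uniformly convex costs. Non-homogeneous
terms lead to an additional linear BSDE with unbounded coefficients. For a single
regime, Kohlmann and Tang \cite{KT} solved it among square integrable processes;
see also \cite[Proposition 1]{SXZ}.

With regime switching and random coefficients, Hu, Shi and Xu \cite{HSX} solved the
non-homogeneous problem for a scalar state. Wen, Li, Xiong and Zhang \cite{WLXZ}
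treated the homogeneous multi-dimensional problem under uniform convexity and
without a smallness condition. Their Riccati equation is a single equation with
jumps in the joint filtration of the Brownian motion and the chain. Chen and Luo
\cite{CL23} studied existence for the coupled Riccati system in the Brownian
filtration. In \cite{CL24}, the work closest to this one, they proved unique
solvability of that system and of the adjoint BSDE in $L^\infty\times\mathrm{BMO}$
and solved the non-homogeneous problem, provided that $|DR^{-1}D^\top|$ is small.
Their proof takes the one-regime Riccati equation as known. It then runs two
contraction arguments in $L^\infty\times\mathrm{BMO}$ on short time intervals, one
for each equation, and both use the smallness condition.

We prove the three main theorems of \cite{CL24} under the standing assumptions of
that paper, namely bounded data, $Q,G\ge0$ and $R$ uniformly positive, with the
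smallness condition removed. The first simplification concerns the Riccati system.
Freezing the other regimes, as in \cite{CL23,CL24}, changes only the running cost
of a one-regime problem. Using the optimal control of one such problem in another
gives a contraction on all of $[0,T]$ for the component $P$ alone, so we never
estimate a difference of Riccati generators or of martingale integrands. The
second simplification is that the adjoint BSDE needs no existence theory of its
own. After a constant coordinate is appended to the state, it is the off-diagonal
block of the Riccati system. The last is that the same enlarged system gives the
optimal feedback, its admissibility and the optimal value.

No solvability result for Riccati equations is quoted. The one-regime case is
Tang's theorem, and we prove it in Lemma \ref{le-one}. The construction
$P=YX^{-1}$ and the a priori estimate for the martingale part follow
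\cite{Tang03}; the proof is kept short by the matrix inequality \eqref{YY} and a
bound on $\log\det X$. The localized completion of squares in Lemma \ref{le-ver}
follows \cite[Theorem 5.1]{Tang15}. Appending a constant coordinate is a familiar
device in deterministic LQ theory.

Section 2 sets up the problem and states the three theorems. Section 3 proves them
in the same order.

\section{Formulation of the problem and main results}
On a complete probability space, let $W$ be a one-dimensional Brownian motion and
let $\alpha$ be an independent continuous-time Markov chain on
$\mathcal M=\{1,\dots,\ell\}$ with generator $(q_{ij})$. We allow $\ell=1$. Let
$\mathcal F=(\mathcal F_t)$ and $\mathcal F^W=(\mathcal F^W_t)$ be the augmented
filtrations of $(W,\alpha)$ and of $W$. Fix $T>0$ and put
$\E_t=\E[\,\cdot\mid\mathcal F_t]$.

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices,
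$\langle x,y\rangle=\tr(x^\top y)$ and $|x|^2=\langle x,x\rangle$ for vectors or
matrices, and $|x|_M^2=\langle Mx,x\rangle$. The space $L^2_{\mathcal F}(t,T;\mathbb H)$
consists of the $\mathcal F$-progressively measurable $\mathbb H$-valued processes
with $\E\int_t^T|\phi|^2ds<\infty$, and likewise for $\mathcal F^W$. A process
$\phi\in L^2_{\mathcal F^W}(0,T;\mathbb H)$ belongs to
$L^{2,\mathrm{bmo}}_{\mathcal F^W}(0,T;\mathbb H)$ if
$\E[\int_\theta^T|\phi|^2ds\mid\mathcal F^W_\theta]$ is bounded by one constant for
all $\mathcal F^W$-stopping times $\theta\le T$.

For $x\in\R^n$, $\alpha_0=i_0$ and a control $u\in L^2_{\mathcal F}(0,T;\R^m)$, the
state and the cost are
\begin{gather}
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x,\label{state}\\
J(x,i_0,u)=\E\Big[|X(T)-g|_G^2+\int_0^T\big(|X-q|_Q^2+|u-r|_R^2\big)dt\Big].\label{cost}
\end{gather}
Along a state process, coefficients are always evaluated at $(t,\alpha_t)$, and
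$G,g$ at $\alpha_T$. We make the following assumptions for every $i\in\mathcal M$.

\medskip\noindent
$(\mathscr A1)$ The processes $A(\cdot,i),C(\cdot,i)\in\R^{n\times n}$,
$B(\cdot,i),D(\cdot,i)\in\R^{n\times m}$, $Q(\cdot,i)\in\mathbb S^n$,
$R(\cdot,i)\in\mathbb S^m$, $b(\cdot,i),\sigma(\cdot,i),q(\cdot,i)\in\R^n$ and
$r(\cdot,i)\in\R^m$ are bounded and $\mathcal F^W$-progressively measurable. The
variables $G(i)\in\mathbb S^n$ and $g(i)\in\R^n$ are bounded and
$\mathcal F^W_T$-measurable.

\medskip\noindent
$(\mathscr A2)$ $Q(\cdot,i)\ge0$, $G(i)\ge0$ and $R(\cdot,i)\ge\lambda I_m$ for a
constant $\lambda>0$.

\medskip\noindent
\textbf{Problem (SLQ).} Minimize $J(x,i_0,u)$ over $u\in L^2_{\mathcal F}(0,T;\R^m)$.
The infimum is denoted by $V(x,i_0)$.

\subsection{Stochastic Riccati equation and adjoint BSDE}
With every term evaluated at $(t,i)$, set
\begin{align*}
N&=R+D^\top PD,\qquad S=B^\top P+D^\top PC+D^\top\Lambda,\qquad \Gamma=N^{-1}S,\\
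F&=PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q-S^\top N^{-1}S,\\
f&=(A-B\Gamma)^\top K+(C-D\Gamma)^\top L+\Gamma^\top(D^\top P\sigma-Rr)
+Qq-Pb-(C^\top P+\Lambda)\sigma .
\end{align*}
The stochastic Riccati equation (SRE) is the system, indexed by $i\in\mathcal M$,
\begin{equation}\label{SRE}
dP(t,i)=-\Big[F(t,i)+\sum_jq_{ij}P(t,j)\Big]dt+\Lambda(t,i)\,dW,\qquad
P(T,i)=G(i),\qquad N(t,i)>0,
\end{equation}
and the adjoint BSDE is
\begin{equation}\label{K}
dK(t,i)=-\Big[f(t,i)+\sum_jq_{ij}K(t,j)\Big]dt+L(t,i)\,dW,\qquad K(T,i)=G(i)g(i).
\end{equation}

\begin{definition}\label{def}
A solution of \eqref{SRE} is a family $(P(\cdot,i),\Lambda(\cdot,i))_{i\in\mathcal M}$
satisfying it, in which $P(\cdot,i)$ is $\mathbb S^n$-valued, bounded, continuous
and $\mathcal F^W$-adapted, and
$\Lambda(\cdot,i)\in L^{2,\mathrm{bmo}}_{\mathcal F^W}(0,T;\mathbb S^n)$. It is
nonnegative if $P(\cdot,i)\ge0$ for all $i$. Solutions $(K,L)$ of \eqref{K} are
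defined in the same way, with $\R^n$ in place of $\mathbb S^n$.
\end{definition}

We use the following standard facts. In the first two, $c$ depends only on $T$ and
the bounds on $A,B,C,D$.
\begin{itemize}
\item[(F1)] For $u\in L^2_{\mathcal F}(t,T;\R^m)$, the equation
\begin{equation}\label{hom}
dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(t)=x,
\end{equation}
has a unique solution, and
$\E_t\sup_{[t,T]}|X|^2\le c\,(|x|^2+\E_t\int_t^T|u|^2ds)$; see \cite[Chapter 1]{YZ}.

\item[(F2)] Let $\ell=1$. For square integrable data $\xi$ and $\phi$, the BSDE
$dY=-(A^\top Y+C^\top Z+\phi)dt+Z\,dW$, $Y(T)=\xi$, has a unique solution with
$\E[\sup|Y|^2+\int_0^T|Z|^2dt]<\infty$; see \cite[Chapter 7]{YZ}. It\^o's formula
for $e^{ct}|Y|^2$ gives $|Y(t)|^2\le c\,\E_t[|\xi|^2+\int_t^T|\phi|^2ds]$.

\item[(F3)] If $\hat A,\hat C$ are progressively measurable matrix processes with
$\int_0^T(|\hat A|+|\hat C|^2)ds<\infty$ a.s., then $dX=\hat AX\,ds+\hat CX\,dW$,
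$X(t)=x$, has a unique continuous solution on $[t,T]$; see
\cite[Theorem V.7]{Protter}.

\item[(F4)] The processes $M_j(t)=\mathbf 1_{\{\alpha_t=j\}}-\int_0^tq_{\alpha_sj}\,ds$
are bounded martingales of finite variation. So if
$d\phi(t,i)=-[\mu(t,i)+\sum_jq_{ij}\phi(t,j)]dt+\nu(t,i)dW$ for all $i$, the
product rule for $\sum_j\phi(t,j)\mathbf 1_{\{\alpha_t=j\}}$ gives
\[
d\phi(t,\alpha_t)=-\mu(t,\alpha_t)\,dt+\nu(t,\alpha_t)\,dW+\sum_j\phi(t,j)\,dM_j .
\]
\end{itemize}

\subsection{Main results}
The following statements are Theorems 2.6--2.8 of \cite{CL24} without the
hypothesis that $|DR^{-1}D^\top|$ is small. Solutions are understood as in
Definition \ref{def}.

\begin{theorem}\label{th-1}
Under $(\mathscr A1)$ and $(\mathscr A2)$, SRE \eqref{SRE} has exactly one
nonnegative solution $(P,\Lambda)$.
\end{theorem}

\begin{theorem}\label{th-2}
Under $(\mathscr A1)$ and $(\mathscr A2)$, and with $(P,\Lambda)$ from Theorem
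\ref{th-1}, BSDE \eqref{K} has exactly one solution $(K,L)$.
\end{theorem}

To state the last result, put
\begin{align*}
w&=D^\top P\sigma-Rr-B^\top K-D^\top L,\\
f_0&=|q|_Q^2+|r|_R^2+|\sigma|_P^2-2\langle K,b\rangle-2\langle L,\sigma\rangle
-\langle N^{-1}w,w\rangle .
\end{align*}

\begin{theorem}\label{th-3}
Under $(\mathscr A1)$ and $(\mathscr A2)$, and with the solutions above, the feedback
\begin{equation}\label{feedback}
u^*(t,X,i)=-N(t,i)^{-1}\big(S(t,i)X+w(t,i)\big)
\end{equation}
generates a control in $L^2_{\mathcal F}(0,T;\R^m)$, which is the unique optimal
control of Problem (SLQ). The optimal value is
\[
V(x,i_0)=\langle P(0,i_0)x,x\rangle-2\langle K(0,i_0),x\rangle
+\E\Big[\langle G(\alpha_T)g(\alpha_T),g(\alpha_T)\rangle+\int_0^Tf_0(t,\alpha_t)\,dt\Big].
\]
\end{theorem}

\section{Proofs of the main results}
Assumptions $(\mathscr A1)$ and $(\mathscr A2)$ are in force throughout. For
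$x\in\R^n$ and $u\in\R^m$ define
\[
H(x,u)=2\langle Px,Ax+Bu\rangle+2\langle\Lambda x,Cx+Du\rangle
+|Cx+Du|_P^2+|x|_Q^2+|u|_R^2 .
\]
The terms containing $u$ add up to $|u|_N^2+2\langle Sx,u\rangle$. Hence, when $N>0$,
\begin{equation}\label{square}
H(x,u)=\langle Fx,x\rangle+|u+\Gamma x|_N^2 .
\end{equation}
If $P$ is bounded and nonnegative, then $N\ge\lambda I_m$, and so
$|\Gamma|\le c(1+|\Lambda|)$.

\subsection{Solvability of SRE (\ref{SRE})}
We first identify any nonnegative solution with a value function. For $X$ as in
\eqref{hom}, let
\[
J_t(x,u)=\E_t\Big[|X(T)|_G^2+\int_t^T\big(|X|_Q^2+|u|_R^2\big)ds\Big].
\]

\begin{lemma}\label{le-ver}
Let $(P,\Lambda)$ be a solution of \eqref{SRE} with $0\le P\le\kappa I_n$. For
$t\in[0,T]$, $x\in\R^n$ and $u\in L^2_{\mathcal F}(t,T;\R^m)$,
\begin{equation}\label{ver}
J_t(x,u)=\langle P(t,\alpha_t)x,x\rangle+\E_t\int_t^T|u+\Gamma X|_N^2\,ds .
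\end{equation}
The feedback $u=-\Gamma X$ generates a control in $L^2_{\mathcal F}(t,T;\R^m)$, so
that $\langle P(t,\alpha_t)x,x\rangle=\min_uJ_t(x,u)$. Its state satisfies, with
$c$ from \textup{(F1)},
\begin{equation}\label{Xbound}
\E_t\sup_{[t,T]}|X|^2\le c\,(1+\kappa/\lambda)|x|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $(X,u)$ satisfies \eqref{hom} and $\int_t^T|u|^2ds<\infty$ a.s. By (F4)
and \eqref{square}, the drift of $|X|_P^2$ is $|u+\Gamma X|_N^2-|X|_Q^2-|u|_R^2$.
Thus there are increasing stopping times $\tau_k$, a.s.\ equal to $T$ for large
$k$, such that
\begin{equation}\label{loc}
\E_t\Big[|X(\tau_k)|_P^2+\int_t^{\tau_k}\big(|X|_Q^2+|u|_R^2\big)ds\Big]
=\langle P(t,\alpha_t)x,x\rangle+\E_t\int_t^{\tau_k}|u+\Gamma X|_N^2\,ds .
\end{equation}
If $u\in L^2_{\mathcal F}$, then $\sup|X|^2$ is integrable, and dominated and
monotone convergence give \eqref{ver}. For $u=-\Gamma X$, the closed-loop equation
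has a unique solution by (F3), and \eqref{loc} gives
$\lambda\E_t\int_t^{\tau_k}|u|^2ds\le\kappa|x|^2$. Let $k\to\infty$ and apply (F1).
\end{proof}

\begin{lemma}[Tang \cite{Tang03}]\label{le-one}
Theorem \ref{th-1} holds when $\ell=1$.
\end{lemma}

\begin{proof}
Lemma \ref{le-ver} determines $P$, and the martingale part of $P$ determines
$\Lambda$. It remains to prove existence.

\emph{Step 1: the optimal flow.} For $U\in L^2_{\mathcal F^W}(0,T;\R^{m\times n})$,
let $X$ be the $n\times n$ matrix solution of
\[
dX=(AX+BU)\,dt+(CX+DU)\,dW,\qquad X(0)=I_n .
\]
The quadratic functional $\E[|X(T)|_G^2+\int_0^T(|X|_Q^2+|U|_R^2)dt]$ is continuous,
convex and coercive on this Hilbert space, so it has a minimizer $U$. By (F2), let
\[
dY=-(A^\top Y+C^\top Z+QX)\,dt+Z\,dW,\qquad Y(T)=GX(T).
\]
If $X'$ is the variation of $X$ in a direction $U'$, It\^o's formula for
$\langle Y,X'\rangle$ shows that the derivative of the functional is
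$2\E\int_0^T\langle RU+B^\top Y+D^\top Z,U'\rangle dt$. Therefore
\begin{equation}\label{stat}
RU+B^\top Y+D^\top Z=0 .
\end{equation}
By \eqref{stat}, the drift of $X^\top Y$ is $-X^\top QX-U^\top RU$. Its local
martingale part is a martingale, because $\sup|X|$, $\sup|Y|$, $U$ and $Z$ are
square integrable. Hence
\[
X(t)^\top Y(t)=\E_t\Big[X(T)^\top GX(T)+\int_t^T\big(X^\top QX+U^\top RU\big)ds\Big],
\]
which is symmetric. Since $G^2\le|G|G$ and $Q^2\le|Q|Q$, the estimate in (F2) gives
a constant $\kappa$ such that
\begin{equation}\label{YY}
|Y(t)x|^2\le c\,\E_t\Big[|GX(T)x|^2+\int_t^T|QXx|^2ds\Big]
\le\kappa\,\langle X(t)^\top Y(t)x,x\rangle,\qquad x\in\R^n .
\end{equation}
By continuity, a.s.\ $Y^\top Y\le\kappa X^\top Y$ on all of $[0,T]$.

\emph{Step 2: the Riccati equation while $X$ is invertible.} For $k\ge2$ let
$\tau_k=T\wedge\inf\{t:\det X(t)=1/k\}$. On $[0,\tau_k]$ define
\[
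P=YX^{-1}=(X^{-1})^\top(X^\top Y)X^{-1}.
\]
This matrix is symmetric, and \eqref{YY} says that $P^2\le\kappa P$. So
$0\le P\le\kappa I_n$. By It\^o's formula, $dP=-\Psi\,dt+\Lambda\,dW$ for some
symmetric $\Psi$ and $\Lambda$. Comparing the differentials of the two sides of
$Y=PX$, we get
\[
Z=\Lambda X+P(CX+DU),\qquad
\Psi X=P(AX+BU)+\Lambda(CX+DU)+A^\top PX+C^\top Z+QX .
\]
The first identity turns \eqref{stat} into $NU+SX=0$, that is, $U=-\Gamma X$. It
turns the second identity into $\Psi X=FX+S^\top(U+\Gamma X)$. Hence $\Psi=F$.

\emph{Step 3: $X$ stays invertible.} The constants below do not depend on $k$.
Since $P\ge0$, we have $\langle P,S^\top N^{-1}S\rangle\ge0$, and thus
$2\langle P,F\rangle\le c+\frac12|\Lambda|^2$. The bounded process $|P|^2$
therefore has drift $|\Lambda|^2-2\langle P,F\rangle\ge\frac12|\Lambda|^2-c$. After
localization this gives
\begin{equation}\label{bmo}
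\E_\theta\int_\theta^{\tau_k}|\Lambda|^2dt\le c
\qquad\text{for all stopping times }\theta\le\tau_k .
\end{equation}
In particular $\E\int_0^{\tau_k}|\Gamma|^2dt\le c$. As $U=-\Gamma X$, It\^o's
formula yields
\[
\log\det X(\tau_k)=\int_0^{\tau_k}\tr\Big[A-B\Gamma-\tfrac12(C-D\Gamma)^2\Big]dt
+\int_0^{\tau_k}\tr(C-D\Gamma)\,dW,
\]
so $\E|\log\det X(\tau_k)|\le c$. On the event that $\det X$ vanishes somewhere in
$[0,T]$, we have $\det X(\tau_k)=1/k$ for every $k$. This event has probability at
most $c/\log k$ for every $k$, so it is null. Thus a.s.\ $\tau_k=T$ for large $k$,
and $(P,\Lambda)$ satisfies \eqref{SRE} on $[0,T]$ with $P(T)=G$. The argument for
\eqref{bmo} now applies with $T$ in place of $\tau_k$, which is the BMO bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
Let $p=(p(\cdot,i))_{i\in\mathcal M}$ be a family of bounded, continuous,
nonnegative, $\mathcal F^W$-adapted $\mathbb S^n$-valued processes. For each $i$,
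let $\Phi p(\cdot,i)$ be the first component of the solution given by Lemma
\ref{le-one} for the data of regime $i$, with $A$ and $Q$ replaced by
\[
A(\cdot,i)+\tfrac12q_{ii}I_n\qquad\text{and}\qquad
Q(\cdot,i)+\sum_{j\ne i}q_{ij}\,p(\cdot,j)\ \ge0 .
\]
Nonnegative solutions of \eqref{SRE} correspond exactly to fixed points of $\Phi$.
By Lemma \ref{le-ver} with $\ell=1$, $\langle\Phi p(t,i)x,x\rangle$ is the minimal
cost of a problem whose state equation does not depend on $p$.

Write $\|p(t)\|$ for the essential supremum over $\omega$ and $i$ of the operator
norm of $p(t,i)$. Testing with $u=0$ and using (F1), we find $a_0>0$, independent
of $p$, such that
\[
\|\Phi p(t)\|\le a_0\Big(1+\int_t^T\|p(s)\|\,ds\Big).
\]
Fix $a\ge a_0$. The function $\beta(t)=ae^{a(T-t)}$ equals $a(1+\int_t^T\beta\,ds)$,
so $\Phi$ maps $\mathscr C_a=\{p:0\le p(t,i)\le\beta(t)I_n\}$ into itself.

Let $p,p'\in\mathscr C_a$, and let $X'$ be the optimal state from $(t,x)$ in the
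problem for $p'$ and regime $i$. Using its control in the problem for $p$, and
then \eqref{Xbound}, we obtain
\begin{align*}
\big\langle(\Phi p-\Phi p')(t,i)x,x\big\rangle
&\le\E\Big[\int_t^T\sum_{j\ne i}q_{ij}\big\langle(p-p')(s,j)X',X'\big\rangle ds
\,\Big|\,\mathcal F^W_t\Big]\\
&\le c_a|x|^2\int_t^T\|(p-p')(s)\|\,ds,
\end{align*}
where $c_a>0$ depends only on $a$ and the data. Exchanging $p$ and $p'$ gives
$\|(\Phi p-\Phi p')(t)\|\le c_a\int_t^T\|(p-p')(s)\|ds$. Hence $\Phi$ is a
$\frac12$-contraction of $\mathscr C_a$ for the complete metric
$\sup_te^{-2c_a(T-t)}\|(p-p')(t)\|$, and it has exactly one fixed point there. Any
two nonnegative solutions lie in a common $\mathscr C_a$, so they coincide.
\end{proof}

\subsection{Solvability of adjoint BSDE (\ref{K})}
In terms of the state $\wt X=\binom X1$ and the control $u-r$, the problem
\eqref{state}--\eqref{cost} is homogeneous, with data
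\begin{gather*}
\wt A=\begin{pmatrix}A&b+Br\\0&0\end{pmatrix},\quad
\wt B=\begin{pmatrix}B\\0\end{pmatrix},\quad
\wt C=\begin{pmatrix}C&\sigma+Dr\\0&0\end{pmatrix},\quad
\wt D=\begin{pmatrix}D\\0\end{pmatrix},\\
\wt Q=(I_n,-q)^\top Q\,(I_n,-q),\qquad \wt G=(I_n,-g)^\top G\,(I_n,-g),\qquad \wt R=R .
\end{gather*}
These data satisfy $(\mathscr A1)$ and $(\mathscr A2)$ in dimension $n+1$. A tilde
marks every quantity built from them.

\begin{proof}[Proof of Theorem \ref{th-2}]
\emph{Existence.} Theorem \ref{th-1} gives a nonnegative solution of the enlarged
SRE. Name its blocks by
\[
\wt P=\begin{pmatrix}P&-K\\-K^\top&h\end{pmatrix},\qquad
\wt\Lambda=\begin{pmatrix}\Lambda&-L\\-L^\top&\zeta\end{pmatrix},
\]
and form $N,\Gamma,F,H,f,w,f_0$ from these blocks. Then $P\ge0$, $\wt N=N$ and
\[
f-\Gamma^\top w=A^\top K+C^\top L+Qq-Pb-(C^\top P+\Lambda)\sigma .
\]
For $\wt x=\binom x1$, expanding and using \eqref{square}, we have
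\begin{align*}
\wt H(\wt x,u-r)
&=2\langle Px-K,Ax+Bu+b\rangle+2\langle\Lambda x-L,Cx+Du+\sigma\rangle\\
&\qquad+|Cx+Du+\sigma|_P^2+|x-q|_Q^2+|u-r|_R^2\\
&=H(x,u)+2\langle w,u\rangle-2\langle f-\Gamma^\top w,x\rangle
+f_0+\langle N^{-1}w,w\rangle\\
&=\langle Fx,x\rangle-2\langle f,x\rangle+f_0+|u+\Gamma x+N^{-1}w|_N^2 .
\end{align*}
By \eqref{square} for the enlarged data, this also equals
$\langle\wt F\wt x,\wt x\rangle+|u-r+\wt\Gamma\wt x|_N^2$. Comparing the minima over
$u$ and the minimizers, for every $x$, gives
\begin{equation}\label{blocks}
\wt F=\begin{pmatrix}F&-f\\-f^\top&f_0\end{pmatrix},\qquad
r-\wt\Gamma\wt x=-\Gamma x-N^{-1}w .
\end{equation}
So the upper left block of the enlarged SRE is \eqref{SRE}, and $(P,\Lambda)$ is
the solution of Theorem \ref{th-1}. The upper right block, with its sign changed,
is \eqref{K}. As blocks of $\wt P$ and $\wt\Lambda$, the process $K$ is bounded and
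$L$ is in $L^{2,\mathrm{bmo}}_{\mathcal F^W}$.

\emph{Uniqueness.} Let $(\delta K,\delta L)$ be the difference of two solutions.
Fix $t,x,i$. Equation \eqref{K} involves the chain only through its generator, so
we may take $\alpha_0=i$. By (F4), $\delta K(s,\alpha_s)$ has drift
$-(A-B\Gamma)^\top\delta K-(C-D\Gamma)^\top\delta L$. The closed-loop state of
Lemma \ref{le-ver} satisfies
\[
dX=(A-B\Gamma)X\,ds+(C-D\Gamma)X\,dW,\qquad X(t)=x .
\]
By the product rule, $\langle\delta K(s,\alpha_s),X(s)\rangle$ is a local martingale
on $[t,T]$. It is a martingale by \eqref{Xbound} and the boundedness of $\delta K$,
and it vanishes at $T$. Hence $\langle\delta K(t,\alpha_t),x\rangle=0$. The event
$\{\alpha_t=i\}$ has positive probability and is independent of $W$, so
$\langle\delta K(t,i),x\rangle=0$ a.s. Thus $\delta K=0$, and then $\delta L=0$.
\end{proof}

\subsection{Optimal control and optimal value}
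\begin{proof}[Proof of Theorem \ref{th-3}]
Apply Lemma \ref{le-ver} to the enlarged data, with initial time $0$, initial state
$\binom x1$ and control $u-r$. By \eqref{blocks}, the feedback
$u-r=-\wt\Gamma\wt X$ is \eqref{feedback}, which therefore generates a square
integrable control. Identity \eqref{ver} reads
\[
J(x,i_0,u)=\langle P(0,i_0)x,x\rangle-2\langle K(0,i_0),x\rangle+h(0,i_0)
+\E\int_0^T|u(t)-u^*(t,X(t),\alpha_t)|_N^2\,dt .
\]
Since $N\ge\lambda I_m$ and the closed-loop equation has a unique solution, that
control is the only minimizer. Finally, by \eqref{blocks} and (F4),
$h(t,\alpha_t)+\int_0^tf_0(s,\alpha_s)ds$ is a local martingale. It is a martingale
because $h$ is bounded and $\zeta$ is square integrable. As
$h(T,i)=\langle G(i)g(i),g(i)\rangle$, we get
\[
h(0,i_0)=\E\Big[\langle G(\alpha_T)g(\alpha_T),g(\alpha_T)\rangle
+\int_0^Tf_0(t,\alpha_t)\,dt\Big],
\]
which gives the formula for $V(x,i_0)$.
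\end{proof}

\end{document}
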